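# How Fast Can Frank-Wolfe Imitation Learning Converge Without an Exploratory Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan, Xu and Liang proved that Frank-Wolfe policy gradient for generative adversarial imitation learning (FWPG-GAIL) converges globally at rate $O(T^{-1/2})$ when the objective is strongly concave in the reward parameter. Their constant grows with the inverse of the smallest initial-state probability. We ask what the algorithm achieves without such coverage, and show that the answer is $\tilde\Theta(T^{-1/3})$. The upper bound holds for the last iterate, allows nonlinear rewards, and is independent of the initial distribution and of the numbers of states and actions. The lower bound holds for every stepsize schedule, already on deterministic two-step MDPs. We also determine the worst-case error of each nonincreasing schedule up to logarithmic factors. Finally, if the distribution mismatch coefficient is at most $D$, the best achievable rate is $\tilde\Theta(\min\{D^2/T,\,T^{-1/3}\})$.

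## 1 Introduction

Generative adversarial imitation learning (GAIL) (Ho and Ermon, 2016) trains a policy against a reward that is repeatedly refitted to separate the learner from an expert. Guan, Xu and Liang (2020) showed that several policy gradient methods converge globally in this game if the reward problem is strongly concave. In particular, they obtained the rate $O(T^{-1/2})$ for both a Frank-Wolfe method (FWPG-GAIL) and a trust region method (TRPO-GAIL).

These two guarantees differ in their constants. The bound for TRPO-GAIL depends on the size of the MDP only through $\log|\mathcal A|$. The bound for FWPG-GAIL contains $1/\min_s\zeta(s)$, where $\zeta$ is the initial distribution. This factor is at least the number of states, and it is infinite when episodes begin in a fixed state.

For a fixed reward, the factor is unnecessary. The Frank-Wolfe step is then conservative policy iteration (CPI), which converges geometrically at every state (Bhandari and Russo, 2021). In GAIL, however, the reward moves on the same time scale as the policy. The policy at a rarely visited state may keep chasing the reward, so that the state never looks worth visiting. This raises three questions.

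- Does FWPG-GAIL have any convergence rate that is free of coverage?
- If so, what is the best rate, and which stepsizes attain it?
- How much coverage is needed before the rate improves?

### 1.1 Main Contributions

We answer all three questions with upper and lower bounds that match up to logarithmic factors.

**Table 1.** Worst-case error of FWPG-GAIL after $T$ iterations, with the discount factor and regularity constants fixed.

| Coverage | Stepsize $\eta_t$ | Worst-case error |
|---|---|---|
| none | $(1-\gamma)/\sqrt T$, as in Guan et al. | $\tilde\Theta(T^{-1/4})$ |
| none | $2/(t+3)$, the usual Frank-Wolfe decay | $\tilde\Theta(1/\log T)$ |
| none | $(t+2)^{-2/3}$ | $\tilde\Theta(T^{-1/3})$ |
| none | any schedule | $\Omega(T^{-1/3})$ |
| mismatch at most $D$ | best schedule | $\tilde\Theta(\min\{D^2/T,T^{-1/3}\})$ |

*Here $\tilde\Theta(x)$ hides powers of $\log(1/x)$. The last lower bound requires $D$ to exceed a universal constant.*

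The upper bound rests on showing that the reward cannot move unless the objective decreases, up to a discretization error. The lower bound makes the reward rotate at the smallest cost that this trade-off allows. It implies that FWPG-GAIL is polynomially slower than TRPO-GAIL in the worst case. We also show that exact line search has no coverage-free rate at all.

Our results concern iteration complexity with exact or uniformly accurate Q-values. We do not study sample complexity, and we do not optimize constants or the dependence on the discount factor.

### 1.2 Related Work

**Theory for GAIL:** The algorithm and the strong concavity setting come from Guan et al. (2020), which is the closest earlier work. Zhou et al. (2026) study the statistical benefits of regularization in adversarial imitation, which is a complementary question.

**Conservative policy iteration:** Kakade and Langford (2002) introduced CPI and analyzed it through the mismatch coefficient. Sherman, Koren and Mansour (2025) used the Frank-Wolfe viewpoint to obtain an $O(1/T)$ rate, quadratic in a gradient dominance constant. Theorem 3(a) is a routine adaptation of that argument, included to complete the picture. Lemma 2 builds on the contraction argument of Bhandari and Russo (2021). These works all concern a fixed reward.

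**Convex MDPs and mean field games:** Frank-Wolfe can also be run on occupancy measures (Hazan et al., 2019; Zahavy et al., 2021). That algorithm has a coverage-free $O(1/T)$ rate, but it solves an entire MDP at every iteration. Moreno et al. (2023) obtain a coverage-free rate for a mirror descent method. Tang and Song (2022) average greedy policies in potential mean field games, as FWPG-GAIL does, and prove asymptotic convergence using a positive lower bound on the state density. We know of no earlier coverage-free rate, or matching lower bound, for FWPG-GAIL.

**Lower bounds for Frank-Wolfe:** Revealing a new orthogonal direction at every step is a classical device (Jaggi, 2013; Lan, 2013). It gives $\Omega(1/T)$ for convex problems and is one ingredient of our construction.

## 2 Problem Formulation and Preliminaries

### 2.1 Markov Decision Process

Consider an MDP with finite state and action spaces $\mathcal S,\mathcal A$, initial distribution $\zeta$ and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. Policies are parameterized directly by their action probabilities. Define
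$$\rho_\pi(s,a)=\sum_{k\ge0}\gamma^k\,\mathbb P_\pi(s_k=s,a_k=a),\qquad \rho_\pi(s)=\sum_a\rho_\pi(s,a),\qquad d_\pi(s)=\rho_\pi(s)/H.$$
The return under a reward $r$ is $V(\pi,r)=\langle\rho_\pi,r\rangle$. We write $V_r^\pi,Q_r^\pi,A_r^\pi$ for the value, action-value and advantage functions, and $V_r^*$ for the optimal value function. The performance difference identity (Kakade and Langford, 2002) states that
$$\langle\rho_{\pi'}-\rho_\pi,r\rangle=\sum_s\rho_{\pi'}(s)\sum_a\pi'(a|s)A_r^\pi(s,a).\tag{1}$$

### 2.2 GAIL and the Frank-Wolfe Update

Given an expert $\pi_E$, rewards $r_\alpha$ indexed by a compact convex set $\Lambda\subset\mathbb R^q$, and a regularizer $\psi$, GAIL minimizes
$$g(\pi)=\max_{\alpha\in\Lambda}F(\pi,\alpha),\qquad F(\pi,\alpha)=V(\pi_E,r_\alpha)-V(\pi,r_\alpha)-\psi(\alpha).$$
Let $\alpha_{op}(\pi)$ be the maximizer and write $r_\pi=r_{\alpha_{op}(\pi)}$. Let $\pi^*$ minimize $g$, with value $g^*$.

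Since $\partial F/\partial\pi(a|s)=-\rho_\pi(s)Q^\pi_{r_\alpha}(s,a)$, the Frank-Wolfe subproblem is solved by a greedy policy. At states with $\rho_\pi(s)=0$, where the subproblem is indifferent, we also choose greedily.

> **Algorithm 1 (FWPG-GAIL).** Input: $\pi_0$, a schedule $\eta_0,\dots,\eta_{T-1}\in(0,1)$, and a tolerance $\xi\ge0$. For $t=0,\dots,T-1$:
>
> 1. Let $r_t=r_{\pi_t}$ and $Q_t=Q^{\pi_t}_{r_t}$.
> 2. Choose a deterministic policy $v_t$ with $Q_t(s,v_t(s))\ge\max_aQ_t(s,a)-\xi$ for all $s$.
> 3. Set $\pi_{t+1}=(1-\eta_t)\pi_t+\eta_tv_t$.

We call the algorithm *exact* if $\xi=0$. A positive tolerance covers any inner reward loop and policy evaluation whose combined error in $Q_t$ is at most $\xi/2$ in the maximum norm.

### 2.3 Technical Preliminaries

We need only part of the assumptions of Guan et al. (2020).

**Assumption 1.** For every $\pi$, the function $F(\pi,\cdot)$ is continuous and $\mu$-strongly concave on $\Lambda$.

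**Assumption 2.** For all $\alpha,\alpha'\in\Lambda$, we have $\|r_\alpha\|_\infty\le R$ and $\|r_\alpha-r_{\alpha'}\|_\infty\le C_r\|\alpha-\alpha'\|_2$.

Put $\kappa=C_r^2/\mu$ and $L=2\kappa H^4+2RH^2$. The following is the usual duality between strong concavity and smoothness, written for GAIL.

**Proposition 1.** *Under Assumptions 1 and 2, all policies $\pi,\pi'$ satisfy*
$$\frac1{2\kappa}\|r_{\pi'}-r_\pi\|_\infty^2\le g(\pi')-g(\pi)+\langle\rho_{\pi'}-\rho_\pi,r_\pi\rangle\le\frac\kappa2\|\rho_{\pi'}-\rho_\pi\|_1^2.$$

Our bounds depend on the schedule through a single number.

**Definition 1.** The *resolution* of a schedule is
$$\varepsilon_T=\min\Big\{\varepsilon>0:\ \varepsilon\Big(1+\sum_{t<T:\ \eta_t\le\varepsilon^2}\eta_t\Big)\ge1\Big\}\in(0,1].$$

The minimum exists because the expression is increasing and right-continuous in $\varepsilon$. In words, resolution $\varepsilon$ requires the steps of size at most $\varepsilon^2$ to add up to about $1/\varepsilon$. Since $\varepsilon_T+T\varepsilon_T^3\ge1$, every schedule has
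$$\varepsilon_T\ge\tfrac12T^{-1/3}.\tag{2}$$

**Definition 2.** An instance is *simple* if:

- transitions are deterministic and reach an absorbing zero-reward state within two steps;
- $r_\alpha$ is affine in $\alpha$ and $\psi(\alpha)=\|\alpha\|_2^2/4$;
- Assumptions 1 and 2 hold with $\mu=1/2$, $R=5$ and $C_r=3$;
- $\zeta$ has full support, and the expert is deterministic and minimizes $g$.

## 3 Global Convergence of FWPG-GAIL

In this section, $c$ and $C$ denote positive universal constants.

### 3.1 Convergence Without Coverage

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Run FWPG-GAIL from any policy, with a nonincreasing schedule and $\xi\le R\varepsilon_T^2$. Then*
$$g(\pi_T)-g^*\le CLH^2\,\varepsilon_T\log^2(e/\varepsilon_T).$$

The schedule $\eta_t=(t+2)^{-2/3}$ has $\varepsilon_T=O(T^{-1/3})$. Hence $\tilde O(\epsilon^{-3})$ iterations give an $\epsilon$-optimal last iterate for every $\zeta$, $|\mathcal S|$ and $|\mathcal A|$. This schedule needs no knowledge of the instance or of $T$. On simple instances, the proof gives the bound without the logarithmic factor.

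### 3.2 A Matching Lower Bound

**Theorem 2.** *Fix $\gamma\in[1/2,1)$, $T\ge1$ and any schedule, not necessarily monotone. Let $\eta_{\min}=\min_t\eta_t$. There is a simple instance with $T+3$ states and $\mathrm{poly}(T,1/\eta_{\min})$ actions on which exact FWPG-GAIL, started from the uniform policy and with any tie-breaking, satisfies*
$$g(\pi_t)-g^*\ge c\,\varepsilon_T\ge\tfrac c2\,T^{-1/3}\qquad\text{for all }t\le T.$$

A constant stepsize $\eta$ has $\varepsilon_T=\max\{\sqrt\eta,\,1/(1+\eta T)\}$, and $\eta_t=2/(t+3)$ has $\varepsilon_T=\Theta(1/\log T)$. Together with Theorem 1, this gives the first four rows of Table 1.

The hard instance depends on $T$ and on the schedule, so there is no conflict with the coverage-dependent bound of Guan et al. (2020). If $1/\eta_{\min}$ is polynomial in $T$, their bound for TRPO-GAIL is $O(T^{-1/2}\log T)$ on the same instance.

### 3.3 Partial Coverage

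The mismatch coefficient of an instance is $\|d_{\pi^*}/\zeta\|_\infty$. For simple instances we take $\pi^*=\pi_E$.

**Theorem 3.** *Consider exact FWPG-GAIL.*

*(a) Suppose Assumptions 1 and 2 hold and the mismatch coefficient is at most $D$. Then the schedule $\eta_t=2HD/(t+4HD)$ gives $g(\pi_T)-g^*\le4LH^2D^2/T$.*

*(b) Let $\gamma\in[1/2,1)$ and $D\ge C$. For every $T\ge1$ and every schedule, there is a simple instance with mismatch coefficient at most $D$ on which the iterates from the uniform policy satisfy*
$$\min_{t\le T}g(\pi_t)-g^*\ge c\min\{D^2/T,\ T^{-1/3}\}.$$

Thus, for small $\epsilon$, the iteration complexity under the best schedule is $\tilde\Theta(\min\{D^2/\epsilon,\,1/\epsilon^3\})$. The quadratic dependence on $D$ is unavoidable up to $D\approx1/\epsilon$. Beyond that point, worse coverage costs nothing more.

### 3.4 Line Search

Choosing the stepsize by minimizing the objective does not avoid these lower bounds.

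**Proposition 2.** *Let $\gamma\in[1/2,1)$. For every $T\ge1$, there are a simple instance with three states and three actions, and an initial policy, such that exact FWPG-GAIL with $\eta_t\in\arg\min_{\eta\in[0,1]}g((1-\eta)\pi_t+\eta v_t)$ satisfies $g(\pi_t)-g^*\ge1/4$ for all $t\le T$.*

## 4 Conclusion

FWPG-GAIL converges globally without an exploratory initial distribution, and its optimal coverage-free exponent is $1/3$. Attaining this exponent requires stepsizes different from both the usual Frank-Wolfe choice and the one previously analyzed for GAIL. The sharp dependence on the discount factor remains open, as does the necessity of the logarithm in Theorem 1.

# Supplementary Materials

## A Proof of Proposition 1

Denote the middle expression by $\mathcal D(\pi',\pi)$. It equals $g(\pi')-F(\pi',\alpha_{op}(\pi))$. Strong concavity at the constrained maximizer gives
$$\mathcal D(\pi',\pi)\ge\tfrac\mu2\|\alpha_{op}(\pi')-\alpha_{op}(\pi)\|_2^2,$$
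and Assumption 2 yields the lower bound.

Next, $\mathcal D(\pi',\pi)+\mathcal D(\pi,\pi')=\langle\rho_{\pi'}-\rho_\pi,r_\pi-r_{\pi'}\rangle$. Let $x=\|r_\pi-r_{\pi'}\|_\infty$. Applying the lower bound to $\mathcal D(\pi,\pi')$ gives
$$\mathcal D(\pi',\pi)\le x\|\rho_{\pi'}-\rho_\pi\|_1-\frac{x^2}{2\kappa}\le\frac\kappa2\|\rho_{\pi'}-\rho_\pi\|_1^2.\qquad\blacksquare$$

## B Proof of Theorems 1 and 3(a): Upper Bounds

Write $\rho_t=\rho_{\pi_t}$ and
$$\delta_t=g(\pi_t)-g^*,\qquad \Delta_t(s)=\max_aA^{\pi_t}_{r_t}(s,a)\in[0,2RH],\qquad G_t=\sum_s\rho_{t+1}(s)\Delta_t(s).$$
The lower bound in Proposition 1 gives
$$\delta_t\le\langle\rho_{\pi^*}-\rho_t,r_t\rangle\le2RH\le L.\tag{3}$$
Applying (1) to all rewards with $\|r\|_\infty\le1$ shows that $\|\rho_{t+1}-\rho_t\|_1\le2H^2\eta_t$. Applying it to $r_t$ shows that $\langle\rho_{t+1}-\rho_t,r_t\rangle\ge\eta_t(G_t-H\xi)$. The upper bound in Proposition 1 therefore gives
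$$\delta_{t+1}\le\delta_t-\eta_tG_t+\eta_tH\xi+2\kappa H^4\eta_t^2.\tag{4}$$

### B.1 Supporting Lemmas

We work under the hypotheses of Theorem 1. Let $\varepsilon=\varepsilon_T$ and $N=\lceil H\log(e/\varepsilon^2)\rceil$, so that $N\ge H$ and $\gamma^N\le\varepsilon^2$. It suffices to prove $\delta_T=O(LN^2\varepsilon)$. By (3), we may assume $N\varepsilon\le1/4$.

Discard the initial steps larger than $\varepsilon^2$ and renumber the rest from zero. By monotonicity and Definition 1, the remaining steps satisfy
$$\eta_t\le\varepsilon^2,\qquad\sum_t\eta_t\ge\frac1\varepsilon-1\ge\frac1{2\varepsilon}.\tag{5}$$
For these steps, (4) implies
$$\delta_{t+1}\le\delta_t-\eta_tG_t+L\varepsilon^2\eta_t.\tag{6}$$

Let $b_t=2N\eta_t\le1/2$. For any sequence $x_t$, define its moving average by $\bar x_0=x_0$ and $\bar x_{t+1}=(1-b_t)\bar x_t+b_tx_t$. We measure the recent movement of the reward by
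$$\omega_t=\big(\|r_t-\bar r_t\|_\infty^2+\xi^2\big)^{1/2}\le3R.$$
The first lemma charges this movement to the objective.

**Lemma 1.** *For all $t$,*
$$\frac{H^4}L\eta_t\omega_t^2\le\frac{\bar\delta_t-\bar\delta_{t+1}}{2N}+3(\delta_t-\delta_{t+1})+5L\varepsilon^2\eta_t.$$

*Proof.* Let $h_t(s)=\sum_{k<N}\gamma^k\mathbb P_{\pi_t}(s_k=s)$. Since $\pi_{t+1}\ge(1-\eta_t)\pi_t$ entrywise,
$$h_{t+1}\ge(1-\eta_t)^Nh_t\ge(1-b_t/2)h_t.$$
If $\bar h_t\le2h_t$, then $\bar h_{t+1}\le(2-b_t)h_t\le2h_{t+1}$. By induction, $\bar h_t\le2h_t\le3h_{t+1}\le3\rho_{t+1}$ at every state.

For any $u\le t$, we have
$$\frac{\|r_t-r_u\|_\infty^2}{2\kappa}\overset{(i)}\le\delta_u-\delta_t+\sum_s\rho_u(s)\Delta_t(s)\overset{(ii)}\le\delta_u-\delta_t+\sum_sh_u(s)\Delta_t(s)+L\varepsilon^2,$$
where $(i)$ follows from Proposition 1 and (1), and $(ii)$ holds because $\rho_u-h_u$ has mass $H\gamma^N$.

Average over $u$ with the weights that define $\bar r_t$. Using convexity of the squared norm, $H^4/L\le1/(2\kappa)$ and $H^4\xi^2/L\le L\varepsilon^2$, we obtain
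$$H^4\omega_t^2/L\le\bar\delta_t-\delta_t+3G_t+2L\varepsilon^2.$$
Multiply by $\eta_t$, and apply (6) and the identity $\bar\delta_t-\bar\delta_{t+1}=2N\eta_t(\bar\delta_t-\delta_t)$. $\blacksquare$

The second lemma shows that the error is small when the reward has moved little. Put $K=7NH^2$ and define
$$z_0=3R,\qquad z_{t+1}=(1-\eta_t/H)z_t+(\eta_t/H)\omega_t.$$
Note that $z_t\le3R$.

**Lemma 2.** *For all $t$, we have $\delta_t\le Kz_t+2H\omega_t$ and $\bar\delta_t\le2Kz_t$.*

*Proof.* Fix $t$. Let $V,V',V^*$ be the value functions of $\pi_t$, $\pi_{t+1}$ and an optimal policy under the reward $\bar r_t$, and put $E_t=\|V^*-V\|_\infty$. Let $\mathcal T$ and $\mathcal T^{v_t}$ be the optimality and policy Bellman operators for this reward.

Replacing $r_t$ by $\bar r_t$ changes Q-values by at most $H\omega_t$. Hence $\mathcal T^{v_t}V\ge\mathcal TV-3H\omega_t$. Since $\mathcal TV\ge V$,
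$$V'-V=\eta_t(I-\gamma P_{\pi_{t+1}})^{-1}(\mathcal T^{v_t}V-V)\ge\eta_t(\mathcal TV-V)-3H^2\eta_t\omega_t,$$
where $P_\pi$ is the state transition matrix of $\pi$. As $\mathcal T$ is a $\gamma$-contraction with fixed point $V^*$, it follows that
$$\|V^*-V'\|_\infty\le(1-\eta_t/H)E_t+3H^2\eta_t\omega_t.$$
Replacing $\bar r_t$ by $\bar r_{t+1}$ adds at most $2Hb_t\omega_t$. Therefore
$$E_{t+1}\le(1-\eta_t/H)E_t+7NH\eta_t\omega_t.$$
Since $E_0\le2RH$, induction gives $E_t\le Kz_t$. By (3), $\delta_t\le E_t+2H\omega_t$, which proves the first claim.

The second claim holds at $t=0$ by (3). If it holds at $t$, then
$$\bar\delta_{t+1}\le2K(1-N\eta_t)z_t+4NH\eta_t\omega_t\le2Kz_{t+1}.\qquad\blacksquare$$

### B.2 Proof of Theorem 1

Define the potential
$$\Psi_t=3\delta_t+\frac{\bar\delta_t}{2N}+\frac{H^5z_t^2}{2L}.$$
Its last term is at most $H^3z_t\le Kz_t$, because $z_t\le3R$ and $L\ge2RH^2$. Lemma 2 then gives $\Psi_t\le5K(z_t+\omega_t)$. With $Y=4900LN^2$, we have
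$$\Psi_{t+1}-\Psi_t\overset{(i)}\le-\frac{H^4\eta_t}{2L}(z_t^2+\omega_t^2)+5L\varepsilon^2\eta_t\overset{(ii)}\le-\frac{\eta_t}{Y}\Psi_t^2+5L\varepsilon^2\eta_t,$$
where $(i)$ follows from Lemma 1 and $z_{t+1}^2\le(1-\eta_t/H)z_t^2+(\eta_t/H)\omega_t^2$, and $(ii)$ follows from $\Psi_t^2\le50K^2(z_t^2+\omega_t^2)$.

Let $x_*=\varepsilon\sqrt{10LY}=O(LN\varepsilon)$. If $\Psi_t\ge x_*$, then $\Psi_{t+1}\le\Psi_t-\eta_t\Psi_t^2/(2Y)$. If $\Psi_t<x_*$, then $\Psi_{t+1}\le2x_*$.

So if the potential ever falls below $x_*$, it remains at most $2x_*$. Otherwise $1/\Psi_{t+1}\ge1/\Psi_t+\eta_t/(2Y)$ at every step, and (5) gives $\Psi_T\le4Y\varepsilon$. In both cases $\delta_T=O(LN^2\varepsilon)$. $\blacksquare$

The inequality $\gamma^N\le\varepsilon^2$ was used only in step $(ii)$ of Lemma 1. On a simple instance, $\Delta_t$ vanishes at the absorbing state, so $N=\max\{2,\lceil H\rceil\}$ suffices and the logarithm disappears.

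### B.3 Proof of Theorem 3(a)

We have $\rho_{\pi^*}(s)\le HD\zeta(s)\le HD\rho_{t+1}(s)$. Hence (1) and (3) give $\delta_t\le HDG_t$. With $n=t+4HD$, inequality (4) becomes
$$\delta_{t+1}\le(1-2/n)\delta_t+4LH^2D^2/n^2.$$
The bound $\delta_t\le4LH^2D^2/n$ holds at $t=0$ by (3). It propagates because $(n-1)/n^2\le1/(n+1)$. $\blacksquare$

## C Proof of Theorems 2 and 3(b): Lower Bounds

Both results follow from one statement. Let $C_0=10^8$.

**Proposition 3.** *Fix $\gamma\in[1/2,1)$ and a schedule. Suppose $0<\sigma\le p$ satisfy*
$$C_0\,p\Big(1+\sum_{t<T:\ \eta_t\le C_0p\sigma}\eta_t\Big)\le1.\tag{7}$$
*Then there is a simple instance with $T+3$ states, $O(T\sigma^{-2}\eta_{\min}^{-4})$ actions and mismatch coefficient at most $1/p$, on which exact FWPG-GAIL from the uniform policy has $g(\pi_t)-g^*\ge\sigma/50$ for all $t\le T$, under any tie-breaking.*

The instance has a root whose actions lead to second-stage states, which we call gates. The actions chosen at the root make the reward parameter rotate. The policy at each gate follows the rotation with a lag, and this lowers the value of the gate. The gates open one after another, which sustains the rotation, but the expert's gate never opens.

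### C.1 Construction

In this section, $\|\cdot\|$ is the Euclidean norm and $|\cdot|$ of a set is its Lebesgue measure. We repeatedly use
$$|1-e^x|\ge\tfrac12\min\{1,|x|\}.\tag{8}$$

**Time scale.** Define
$$W_{-1}=0,\quad W_0=1,\quad W_{t+1}=\frac{W_t}{1-\eta_t},\quad w_i=W_{i+1}-W_i\ \ (i\ge-1),\quad\tau_t=\log W_t\ \ (t\ge0).$$
The iterates satisfy $\pi_t=W_t^{-1}\big(\pi_0+\sum_{i=0}^{t-1}w_iv_i\big)$. Moreover, $\tau_{t+1}-\tau_t\ge\eta_t\ge\frac12\min\{1,\tau_{t+1}-\tau_t\}$.

**The intended reward parameter.** Take coordinate vectors $u_0,\dots,u_{\lfloor2\tau_T\rfloor+1}$ and $e_0,\dots,e_{T-1}$, and let $\Lambda=\{\alpha\ge0:\|\alpha\|\le2\}$. For $\tau\in[0,\tau_T]$, write $2\tau=n+x$ with $n$ an integer and $x\in[0,1)$, and set
$$c(\tau)=\cos\vartheta(x)\,u_n+\sin\vartheta(x)\,u_{n+1},\qquad\vartheta(x)=\tfrac\pi2(3x^2-2x^3).$$
Put $c_t=c(\tau_t)$ and $c_{-1}=0$. Define also
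$$y_0=0,\qquad y_{t+1}=\big(1-\tfrac54\eta_t\big)_+\,y_t+\eta_te_t.$$
Then $y_t\ge0$ and $\|y_t\|_1\le1$. The intended reward parameter is $\alpha_t^\circ=\sigma c_t+y_t\in\Lambda$.

**Auxiliary functions.** Let $B=600p\sigma$ and $\bar\eta=C_0p\sigma$. Define
$$J=[-1,0]\cup\bigcup_{t:\ \eta_t\le\bar\eta}[\tau_t,\tau_{t+1}],\qquad\chi(v)=32B\,\big|J\cap[v-2,v+2]\big|,$$
$$U(\tau)=\int_{-\infty}^\tau\chi(v)(1-e^{v-\tau})\,dv.$$
Then $U,U'\ge0$, $U''+U'=\chi$ and $U+U'\le\int\chi=128B|J|$.

By (7), $\bar\eta\le\sigma\le1/2$, so every step included in $J$ has $\tau_{t+1}-\tau_t\le2\eta_t$. Thus $1\le|J|\le2/(C_0p)$, and
$$U+U'+3B\le131B|J|\le\sigma/20.\tag{9}$$

Let $\beta=1-\eta_{\min}^4/10$ and $f_{-1}=-\sigma c_0$. For $0\le j<T$, define
$$f_j=\frac\sigma{\eta_j}\big((1-\eta_j)c_j-c_{j+1}\big)-pc_j,\qquad k_j(\tau)=\sigma\langle f_j,c(\tau)\rangle,$$
$$\ell_j=U'(\tau_j)-k_j'(\tau_j),\qquad M_j=\frac{\ell_jW_j}{\beta\sigma},\qquad q_j=U(\tau_j)+\ell_j-k_j(\tau_j)-\tfrac18\|y_j\|^2.$$
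Set $M_E=\infty$. For $j\in\{0,\dots,T-1,E\}$ and $-1\le i<T$, let
$$\theta_{ji}=\big|[W_i,W_{i+1}]\cap[0,M_j]\big|\big/w_i\in[0,1].$$

**The MDP.** The states are a root $o$, gates $x_0,\dots,x_{T-1},x_E$, and an absorbing zero-reward state $\bot$. The actions are $-1,0,\dots,T-1,E$. The expert always plays $E$, and $\psi(\alpha)=\|\alpha\|^2/4$.

| State | Action | Reward $r_\alpha$ | Next state |
|---|---|---|---|
| $o$ | $-1$ | $-\sigma+\langle f_{-1},\alpha\rangle$ | $\bot$ |
| $o$ | $0\le j<T$ | $q_j+\langle f_j+y_j/4-e_j,\alpha\rangle$ | $x_j$ |
| $o$ | $E$ | $\sigma/10$ | $x_E$ |
| any gate $x_j$ | $-1\le i<T$ | $\gamma^{-1}\theta_{ji}(\langle c_i,\alpha\rangle-\beta\sigma)$ | $\bot$ |
| any gate $x_j$ | $E$ | $0$ | $\bot$ |

We first analyze an ideal initial distribution, with mass $1/2$ on $o$, mass $\gamma p/2$ on $x_E$, and the rest on $\bot$. The ideal policy $\pi_t^\circ$ plays each action $i\in\{-1,\dots,t-1\}$ with probability $w_i/W_t$ at every state. Section C.3 passes to full support and a uniform initial policy.

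### C.2 Supporting Lemmas

**Lemma 3.** *The construction has the following properties.*

1. *$\langle c(\tau),c(\tau')\rangle=0$ if $|\tau-\tau'|\ge1$, and $\langle c_i,c_t\rangle\le1-\eta_{\min}^4$ if $i\ne t$.*
2. *$\|f_j\|\le12p$. The function $k_j$ has a Lipschitz derivative, and $|k_j|,|k_j'|,|k_j''|\le B$, the last almost everywhere.*
3. *$k_j'(\tau_j)\le0$, $\ 0\le M_j\le W_j/e$ and $-1\le q_j\le\sigma/20$ for $0\le j<T$.*

*Proof.* (1) Times at distance at least one use disjoint coordinates.

Within one piece of the curve $c$, the inner product is the cosine of the angle swept. Across adjacent pieces, it is the product of the cosines of the two angles swept. Otherwise it is zero. Over an interval of length $l$, the function $\vartheta$ increases by at least $\pi l^2/2$. Since $|\tau_i-\tau_t|\ge\eta_{\min}$, one of the angles is at least $\pi\eta_{\min}^2/2$. Now use $\cos(\pi z/2)\le1-z^2$ on $[0,1]$.

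(2) The curve $c$ is continuously differentiable because $\vartheta'(0)=\vartheta'(1)=0$. Differentiation gives $\|c'\|\le5$, and $\|c''\|\le50$ on each piece. Hence
$$\|c_j-c_{j+1}\|\le5\min\{1,\tau_{j+1}-\tau_j\}\le10\eta_j,$$
so $\|f_j\|\le11\sigma+p\le12p$. The bounds on $k_j$ follow.

(3) We have $\langle c,c'\rangle=0$. The same three cases as in part (1) show that $\langle c(\tau'),c'(\tau)\rangle\ge0$ whenever $\tau'\ge\tau$. Therefore
$$k_j'(\tau_j)=-\sigma^2\langle c_{j+1},c'(\tau_j)\rangle/\eta_j\le0.$$
By (9), $0\le\ell_j\le\sigma/20$ and $q_j\le\sigma/20$. The remaining bounds follow from $\beta\ge0.9$ and $\|y_j\|\le1$. $\blacksquare$

**Lemma 4.** *Under the ideal initial distribution, $\alpha_{op}(\pi_t^\circ)=\alpha_t^\circ$.*

*Proof.* Let $\varphi(\pi)=\sum_{s,a}\rho_\pi(s,a)\nabla_\alpha r_\alpha(s,a)$. Since $\varphi(\pi_E)=0$, completing the square shows that $\alpha_{op}(\pi)$ is the projection of $-2\varphi(\pi)$ onto $\Lambda$. From the table,
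$$2\varphi(\pi_t^\circ)=\underbrace{\sum_{i=-1}^{t-1}\frac{w_i}{W_t}(f_i+pc_i)}_{S_1}+\underbrace{\sum_{i=0}^{t-1}\frac{w_i}{W_t}\Big(\frac{y_i}4-e_i\Big)}_{S_2}+\underbrace{\sum_{i,j=0}^{t-1}\frac{w_iw_j}{W_t^2}\theta_{ji}c_i}_{S_3}.$$

Since $w_i(f_i+pc_i)=\sigma(W_ic_i-W_{i+1}c_{i+1})$, the first sum telescopes to $S_1=-\sigma c_t$.

For the second sum,
$$w_i(y_i/4-e_i)=W_iy_i-W_{i+1}y_{i+1}+W_{i+1}\big(\tfrac54\eta_i-1\big)_+y_i.$$
If the last coefficient is nonzero, then $y_{i+1}=\eta_ie_i$, and so $y_t\perp y_i$. Thus $S_2+y_t$ is nonnegative and orthogonal to $\alpha_t^\circ$.

In the third sum, $\theta_{ji}>0$ implies $W_i\le M_j\le W_t/e$, and hence $c_i\perp c_t$. Thus $S_3$ is also nonnegative and orthogonal to $\alpha_t^\circ$.

We conclude that $-2\varphi(\pi_t^\circ)=\alpha_t^\circ-n$ with $n\ge0$ and $n\perp\alpha_t^\circ$. For every $\alpha\in\Lambda$, this gives $\langle-n,\alpha-\alpha_t^\circ\rangle\le0$, which identifies the projection as $\alpha_t^\circ$. $\blacksquare$

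Let $V_t^\circ,Q_t^\circ$ be the value functions of $\pi_t^\circ$ under $r_{\alpha_t^\circ}$. Let $\Gamma_j(t)=-\gamma V_t^\circ(x_j)$ be the loss from entering gate $j$.

**Lemma 5.** *If $M_j\le W_t/e$, then $\Gamma_j(t)=\ell_je^{\tau_j-\tau_t}$. Otherwise $\Gamma_j(t)\ge\sigma/5$.*

*Proof.* By definition,
$$\Gamma_j(t)=\frac\sigma{W_t}\sum_{i=-1}^{t-1}\big|[W_i,W_{i+1}]\cap[0,M_j]\big|\,\big(\beta-\langle c_i,c_t\rangle\big).$$
Every interval meeting $[0,W_t/e]$ has $c_i\perp c_t$. In the first case, the expression is therefore $\beta\sigma M_j/W_t=\ell_jW_j/W_t$.

In the second case, $[0,W_t/e]$ contributes $\beta\sigma/e$, and the rest contributes at least $-(1-\beta)\sigma$. Finally, $0.9/e-0.1>1/5$. $\blacksquare$

**Lemma 6.** *Let $j\ne t$ and $m=\min\{1,|\tau_t-\tau_j|\}$. If $|J\cap[\tau_j-1,\tau_j]|<1/2$, then $\|y_t-y_j\|^2\ge32Bm^2$.*

*Proof.* Consider the steps $i<j$ with $\eta_i>\bar\eta$ and $\tau_{i+1}>\tau_j-1$. Their intervals $[\tau_i,\tau_{i+1}]$ cover more than half of $[\tau_j-1,\tau_j]$. By (8), their stepsizes sum to at least $1/4$.

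For such an $i$, every step $l$ with $i<l<j$ has $\eta_l<1-1/e<3/4$, so $1-\frac54\eta_l\ge(1-\eta_l)^2$. It follows that $\langle e_i,y_j\rangle\ge e^{-2}\eta_i$. Summing the squares gives
$$\|y_j\|^2\ge e^{-4}\bar\eta/4\ge128B.$$

Now let $i=\min\{j,t\}$ and $i'=\max\{j,t\}$. The recursion gives $y_{i'}=\lambda y_i+n$, where $n\perp y_i$ and $0\le\lambda\le e^{-|\tau_t-\tau_j|}$. Hence
$$\|y_t-y_j\|^2=(1-\lambda)^2\|y_i\|^2+\|n\|^2\ge(1-\lambda)^2\max\{\|y_i\|^2,\|y_{i'}\|^2\}\ge\tfrac14m^2\|y_j\|^2,$$
where the last step follows from (8). $\blacksquare$

**Lemma 7.** *For $0\le t<T$ and every action $j\ne t$, we have $Q_t^\circ(o,t)-Q_t^\circ(o,j)\ge B\eta_{\min}^2$.*

*Proof.* For $0\le j<T$, dropping the term $-\langle e_j,y_t\rangle\le0$ gives
$$Q_t^\circ(o,j)\le\tfrac18\|y_t\|^2-\tfrac18\|y_t-y_j\|^2+U(\tau_j)+\ell_j+k_j(\tau_t)-k_j(\tau_j)-\Gamma_j(t),\tag{10}$$
with equality when $j=t$. Lemmas 3 and 5 give $\Gamma_t(t)=\ell_t$, so
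$$Q_t^\circ(o,t)=\tfrac18\|y_t\|^2+U(\tau_t)\ge0.$$

We have $Q_t^\circ(o,-1)\le-\sigma$, and $Q_t^\circ(o,E)\le-\sigma/10$ by Lemma 5. If $0\le j<T$ and $M_j>W_t/e$, then (9), (10) and Lemma 5 give a gap of at least $\sigma/5-\sigma/20$. These cases are settled, because $B\le\sigma/60$ by (9).

It remains to treat $j\neq t$ with $M_j\le W_t/e$. Put $d=\tau_t-\tau_j$ and $m=\min\{1,|d|\}\ge\eta_{\min}$. Let $I$ be the interval between $\tau_j$ and $\tau_t$. For a function $f$ with Lipschitz derivative, integration by parts gives
$$\mathcal Rf:=f(\tau_t)-f(\tau_j)-f'(\tau_j)(1-e^{-d})=\int_I(f''+f')(v)\,|1-e^{v-\tau_t}|\,dv.$$
By (10) and Lemma 5,
$$Q_t^\circ(o,t)-Q_t^\circ(o,j)\ge\tfrac18\|y_t-y_j\|^2+\mathcal RU-\mathcal Rk_j.\tag{11}$$

**Upper-bounding $\mathcal Rk_j$.** If $|d|\le1$, the integral formula and $|1-e^x|\le2|x|$ on $[-1,1]$ give $\mathcal Rk_j\le2Bd^2$. If $|d|>1$, the definition and $-B\le k_j'(\tau_j)\le0$ give $\mathcal Rk_j\le3B$. In both cases $\mathcal Rk_j\le3Bm^2$.

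**Lower-bounding the other two terms.** Both are nonnegative, since $U''+U'=\chi\ge0$. If $|J\cap[\tau_j-1,\tau_j]|<1/2$, Lemma 6 gives $\frac18\|y_t-y_j\|^2\ge4Bm^2$.

Otherwise $\chi\ge16B$ on $[\tau_j-1,\tau_j+1]$. Restrict the integral to the part of $I$ within distance $m$ of $\tau_j$ and apply (8). This gives
$$\mathcal RU\ge16B\int_0^m\tfrac12(m-x)\,dx=4Bm^2.$$

Thus the right-hand side of (11) is at least $Bm^2\ge B\eta_{\min}^2$. $\blacksquare$

### C.3 Proof of Proposition 3

Let $\nu=\sigma^2\eta_{\min}^4$. Move initial mass $\nu$ from $\bot$ to the gates $x_0,\dots,x_{T-1}$, in equal parts. Replace action $-1$ by $\lceil(T+1)/\nu\rceil$ identical copies. At each state, we identify actions that have the same reward function and the same successor. The uniform policy is then within $\nu$ of $\pi_0^\circ$ in total variation at every state.

**Regularity.** By Lemma 3, each feature $\nabla_\alpha r_\alpha(s,a)$ has Euclidean norm at most $2$, and each constant term has absolute value at most $1$. Hence Assumptions 1 and 2 hold with the constants of Definition 2.

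Guan et al. use the larger constant $(\sum_i\|\partial r_\alpha/\partial\alpha_i\|_\infty^2)^{1/2}$ in place of our $C_r$. This too can be made at most $3$. Indeed, every feature has $\ell_1$ norm at most $3$, since $f_j$ has at most four nonzero coordinates. It then suffices to pad the dimension to a power of two and change coordinates by a normalized Hadamard matrix, which leaves $g$ and the policy iterates unchanged.

**The iterates.** We prove by induction that $v_t$ plays action $t$ at every state. Suppose this holds before time $t$. Then $\pi_t$ is within $\nu$ of $\pi_t^\circ$ at every state. So the law of the first two state-action pairs is within $3\nu$ of its ideal counterpart in total variation.

Consequently, $\varphi$ differs from its ideal value by at most $24\nu$. Lemma 4 and nonexpansiveness of the projection give
$$\|\alpha_{op}(\pi_t)-\alpha_t^\circ\|\le48\nu.$$

Each Q-value at the root therefore differs from its ideal value by at most $4\cdot48\nu+10\nu=202\nu$. The gap in Lemma 7 is at least $600\nu$, so action $t$ is the unique greedy action at the root.

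At a gate, Q-values equal immediate rewards. By Lemma 3, $\langle c_i,\alpha_t^\circ\rangle-\beta\sigma$ is positive for $i=t$ and negative for $i\ne t$. Its absolute value is at least $\sigma\eta_{\min}^4/10>48\nu$, so these signs persist at $\alpha_{op}(\pi_t)$. If $\theta_{jt}>0$, action $t$ is the only action with positive reward at $x_j$. If $\theta_{jt}=0$, the greedy actions are exactly those with identically zero reward, and all of them are identified with action $t$. This completes the induction.

In particular, $\pi_t(E|o)\le\nu$ for all $t\le T$.

**The error.** At $\alpha=0$, all gate rewards are nonpositive, and every root action other than $E$ has reward at most $\sigma/20$. Thus every policy satisfies
$$g(\pi)\ge F(\pi,0)\ge\tfrac12\big(1-\pi(E|o)\big)\frac\sigma{20}\ge0.$$
Since $g(\pi_E)=0$, the expert is a minimizer, and $g(\pi_t)-g^*\ge\sigma/50$.

**The mismatch coefficient.** The ratio $d_{\pi_E}/\zeta$ equals $1-\gamma$ at $o,x_0,\dots,x_{T-1}$. At $x_E$ it equals $(1-\gamma)(1+1/p)\le1/p$. At $\bot$ it is at most $4\le1/p$. $\blacksquare$

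### C.4 Proof of Theorems 2 and 3(b)

For Theorem 2, let $s=\varepsilon_T/2$ and $\sigma=p=s/C_0$. Definition 1 gives $s\big(1+\sum_{\eta_t\le s^2}\eta_t\big)<1$. Since $C_0p\sigma\le s^2$, condition (7) holds. Proposition 3 and (2) give the error bound and the bound on the number of actions.

For Theorem 3(b), let $D\ge2C_0$ and set
$$p=\max\Big\{\frac1D,\ \frac{T^{-1/3}}{2C_0}\Big\},\qquad\sigma=\frac1{(2C_0)^3Tp^2}=\min\Big\{\frac{D^2}{(2C_0)^3T},\ \frac{T^{-1/3}}{2C_0}\Big\}.$$
Then $\sigma\le p$ and $1/p\le D$. The left-hand side of (7) is at most
$$C_0p+C_0^2Tp^2\sigma\le\frac12+\frac1{8C_0}\le1,$$
so Proposition 3 applies. $\blacksquare$

## D Proof of Proposition 2

Let $p=1/(4T)$, $\Lambda=[-1,1]$ and $\psi(\alpha)=\alpha^2/4$. The states are $o,x,\bot$, with $\zeta(o)=1/2$, $\zeta(x)=\gamma p/2$ and the remaining mass on the absorbing zero-reward state $\bot$. The actions are $+1,-1,E$.

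- At $o$, the actions $\pm1$ pay $\pm\alpha$ and lead to $\bot$. Action $E$ pays $1/2$ and leads to $x$.
- At $x$, the actions $\pm1$ pay $-1/\gamma$ and action $E$ pays $0$. All three lead to $\bot$.

The expert always plays $E$. It is optimal at $\alpha=0$, so $g^*=g(\pi_E)=0$. Let $\pi_0$ be uniform on $\{+1,-1\}$ at every state.

For a policy with $\pi(E|o)=0$, write $z=\pi(+1|o)-\pi(-1|o)$ and $m=1-\pi(E|x)$. Then
$$\alpha_{op}=-z,\qquad g=\frac14+\frac{z^2}4+\frac{pm}2,\qquad Q(o,\pm1)=\mp z,\qquad Q(o,E)=\frac12-m.$$
While $m>1/2$, the greedy action at $o$ is some $v\in\{\pm1\}$ with $vz\le0$, and the greedy action at $x$ is $E$. A step of size $\eta$ gives $z'=z+\eta(v-z)$ and $m'=(1-\eta)m$.

The objective is a strictly convex quadratic in $\eta$, minimized when $z'=pm/(v-z)$. This point lies between $z$ and $v$, and $|z'|\le p$. Starting from $z_0=0$, we therefore have $|z_t|\le p$ and $\eta_t\le2p$.

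By induction, $m_t\ge1-2pt>1/2$ for all $t<T$. Hence $\pi_t(E|o)=0$ and $g(\pi_t)\ge1/4$ for all $t\le T$. $\blacksquare$
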